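# Complete Safety Index Synthesis for Reinforcement Learning Using Gaussian Process Models and Polylogarithmic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safeguard can protect a reinforcement learning (RL) agent only if it has a safe control available at every state. For dynamics learned offline as a Gaussian process (GP), Zhao, He and Liu (2023) gave a sufficient condition for this property, based on a uniform state grid. This paper gives a synthesis procedure that is complete and needs exponentially less data than any grid. For a Matérn prior of any smoothness and a finite family $\Phi$ of regular safety indices, we prove that (i) polylogarithmically many transitions in $|\Phi|/\delta$ suffice, with probability $1-\delta$, to find a feasible index whenever one exists; (ii) the same data certify a safe control at every state under control limits, with no margin assumption; (iii) designs confined to a prescribed set of states can require polynomially many states in $1/\delta$. The main tool is a switching lemma for Gaussian variables.

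## 1 Introduction

RL agents learn by trial and error, which is hard to reconcile with state constraints that must never be violated. Energy-function-based safe control addresses this by filtering the agent's actions through a *safety index* (Liu and Tomizuka, 2014; Ames et al., 2014). When controls are limited, the filter may have no admissible action. When the dynamics are unknown, this possibility must be excluded from data.

Zhao, He and Liu (2023), abbreviated ZHL, do so with an offline GP model. Their main theorem assumes that the system can accelerate away from danger at every state. It then prescribes a state grid and a sufficiently large gain in the index. They argue that a grid is unavoidable and identify its cost as a limitation.

The main contribution of this paper is a theorem with the same conclusion and three improvements.

| | ZHL | Theorem 1 |
|---|---|---|
| Condition on the system | uniform acceleration margin | some candidate is feasible, which is also necessary |
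| Index obtained | gain above a sufficient threshold | first feasible candidate in any prescribed order |
| Dataset | uniform grid under an implicit step condition | $\mathrm{polylog}(\lvert\Phi\rvert/\delta)$ transitions, including the search for controls |

We first show that feasibility at all states is witnessed by polylogarithmically many cells of different sizes. We then show how to find the index and these cells by adaptive sampling. Lower bounds show that some power of $\log(1/\delta)$ is needed and that grids cannot achieve one.

Probabilities are taken over the GP prior, as in the error bound of Lederer et al. (2019) that ZHL use to calibrate their model. Unlike ZHL, we specify the kernel class and assume that the indices are regular near their thresholds. Appendix A discusses other work and credits the ideas we borrow.

## 2 Problem Background

### 2.1 Notations

**Dynamics.** Let $\mathcal X\subset[0,1]^{n_x}$ and $\mathcal U\subset[0,1]^{n_u}$ be nonempty compact sets, and put $n=n_x+n_u$. The system is
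$$x_{t+1}=f(x_t,u_t),\qquad f:[0,1]^n\to\mathbb R^{n_x}.$$
In the offline stage, one *query* returns $f(z)$ without noise at a chosen point $z=(x,u)\in[0,1]^n$.

**Safety Specification.** The basic specification is $d(x)\ge d_{\min}$, where $d$ is a distance to danger and $\dot d$ is its rate of change. We write $\Delta d$ and $\Delta\dot d$ for their changes over one step.

### 2.2 Preliminary

**Gaussian Process.** We use the following prior.

**Assumption 1 (GP Dynamics Model).** We have $f=\bar f+G$, where $\bar f$ is known and Lipschitz. The coordinates of $G$ are independent centered stationary Gaussian fields with kernel $\kappa$. For some $\nu>0$, the spectral density of $\kappa$ lies between two positive multiples of $(1+|\xi|^2)^{-\nu-n/2}$.

This covers every Matérn kernel. Let $\mu_f$ be the posterior mean, and let $\sigma_f$ be the sum of the posterior standard deviations of the coordinates.

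**Safety Index.** An index is a function $\phi:\mathbb R^{n_x}\to\mathbb R$ together with a rate $\eta\ge0$. Put
$$T_\phi(x)=\max\{\phi(x)-\eta,0\},\qquad g_\phi(x,u)=T_\phi(x)-\phi(f(x,u)),\qquad V(\phi)=\min_{x\in\mathcal X}\max_{u\in\mathcal U}g_\phi(x,u).$$
We call $\phi$ *feasible* if $V(\phi)>0$. The design rule of ZHL selects from the indices $\phi_k=d_{\min}-d-k\dot d$. We allow a general family $\Phi$, whose members may have different rates.

**Assumption 2 (Regular Indices).** Every $\phi\in\Phi$ is $L_\phi$-Lipschitz in the 1-norm, with a common constant $L_\phi$. There are also common constants $\varrho,c_\phi>0$ with the following property. Let
$$\mathcal B=\{a\in\mathbb R^{n_x}:\ |\phi(a)-T_\phi(x)|\le\varrho\text{ for some }\phi\in\Phi,\ x\in\mathcal X\}.$$
For each $a\in\mathcal B$ there is a unit vector $v(a)$ such that
$$\phi(a'+tv(a))-\phi(a')\ge c_\phi t$$
whenever $\phi\in\Phi$, $t\ge0$, and both $a'$ and $a'+tv(a)$ are within distance $\varrho$ of $a$.

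For a single smooth index, this is a quantitative form of the usual requirement that the gradient not vanish on the relevant level sets. For the indices $\phi_k/k$ with $k\ge1$, it suffices that $d,\dot d$ are Lipschitz and that, on every ball of radius $\varrho$, some direction lowers $\dot d$ at a fixed rate without raising $d$. This is automatic when $d$ and $\dot d$ are state coordinates.

### 2.3 Problem Formulation

Given a dataset, the safeguard replaces $\phi(f(z))$ by
$$\mathbf U_f(z)=\phi(\mu_f(z))+L_\phi\big(\beta\sigma_f(z)+\zeta\big).$$
This is the bound of ZHL, except that we keep the small additive term $\zeta$ that they neglect. We seek a dataset and an index $\phi\in\Phi$ such that
$$\forall x\in\mathcal X\ \ \exists u\in\mathcal U:\qquad \phi(f(x,u))\le\mathbf U_f(x,u)<\max\{\phi(x)-\eta,0\}.\tag{1}$$
Feasibility of $\phi$ is necessary for (1).

**The earlier theorem.** ZHL assume $\gamma_0:=\inf_x\sup_u\Delta\dot d(x,u)>0$. They obtain (1) for large $k$ from a $\tau$-net of $N$ states, provided that $\tau\le1$ and
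$$\sqrt\tau\le\frac{\gamma_0}{2(L_d+L_{\dot d})\big(1+L_f+2\beta n_x\sqrt{2L_\kappa}\sqrt{1+N\|\mathbf K^{-1}\|\max\kappa}\big)}.$$
Here $\mathbf K$ is the Gram matrix and the $L$'s are Lipschitz constants.

Refining the grid need not satisfy this condition. For $\mathcal X=[0,1]^{n_x}$ we have $N\tau\ge1/2$, and always $\|\mathbf K^{-1}\|\max\kappa\ge1$. The condition therefore forces $\gamma_0\ge4(L_d+L_{\dot d})\beta n_x\sqrt{L_\kappa}$. Standard interpolation estimates remove this obstruction, but the resulting grids have size polynomial in the inverse margin.

**Challenges.** Synthesis asks whether $\exists\phi\,\forall x\,\exists u:\ g_\phi(x,u)>0$. The alternation of quantifiers separates it from locating one extremum of a Gaussian field. The function $x\mapsto\max_ug_\phi(x,u)$ is neither Gaussian nor directly observable. Even a very fast optimizer, run separately for each state on a fine grid and each index, would use polynomially many queries. Data must therefore be shared (1) across all states and (2) across all indices.

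## 3 Offline Safety Index Synthesis

This section sets up the confidence bounds, resolves the two challenges in Propositions 1 and 2, and combines them in Theorem 1.

Let $\Phi$ be finite and ordered by preference. For a sufficiently large constant $A$, set
$$\varepsilon=\frac{\delta}{|\Phi|},\qquad \Lambda=\Big\lceil A\log\frac1\varepsilon\Big\rceil,\qquad \beta=\sqrt\Lambda,\qquad \zeta=\varepsilon^3,\qquad \nu_*=\min\{\nu,2\},$$
$$K=\lceil\Lambda^{5/\nu_*}\rceil,\qquad r_j=K^{-j},\qquad \omega_j=r_{j+1}^\nu/\Lambda,\qquad e_j=\Lambda^{-8}\omega_{j+1}.$$
Let $J$ be the least integer with $r_J^\nu\le\varepsilon^2$.

The constants $c,C>0$ depend only on the dimensions, the prior, $L_\phi$, $\varrho$ and $c_\phi$. They do not depend on $A$. We assume $\delta\le\delta_0$, where $\delta_0$ may also depend on $A$. An event is *negligible* if its probability is at most $\varepsilon^{-C}e^{-c\Lambda}$.

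### 3.1 Preserving Safety with an Adaptively Learnt Model

A *cell of level $j$*, for $0\le j\le J$, is a closed cube in the partition of $[0,1]^n$ with side $r_j$. The cells form a tree whose root is $[0,1]^n$. A cell counts as one of its own ancestors.

To *resolve* a level-$j$ cell means to query the $(K^4+1)^n$ points of its grid of spacing $r_{j+4}$. Define the pessimistic and optimistic margins
$$\underline g_\phi=T_\phi-\mathbf U_f,\qquad \overline g_\phi=\underline g_\phi+2L_\phi(\beta\sigma_f+\zeta).$$

**Lemma 1 (Calibration).** Outside a negligible event, $\underline g_\phi\le g_\phi\le\overline g_\phi$ everywhere, for all $\phi\in\Phi$ and at every stage of Algorithm 1. Once a level-$j$ cell is resolved, $\overline g_\phi-\underline g_\phi\le e_j$ on that cell.

The proof is in Appendix C.2, and Algorithm 1 is listed in Appendix B.

### 3.2 From Infinitely Many to Polylogarithmically Many Conditions

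**Definition 1 (Certificate).** A *certificate* for a function $g$ is a set $H$ of at most $\Lambda^5$ cells with the following property. For every $x\in\mathcal X$ there are $u\in\mathcal U$ and $Q\in H$ such that $(x,u)\in Q$ and $g(x,u)\ge\omega_{j+1}$, where $j$ is the level of $Q$.

**Proposition 1 (Short Certificates).** Outside a negligible event, $g_\phi$ has a certificate for every $\phi\in\Phi$ with $V(\phi)>\varepsilon^2$.

The proof is in Appendix C.7. A certificate for $g_\phi$ implies that $\phi$ is feasible, and Lemma 3 shows that margins in $(0,\varepsilon^2]$ are rare. Thus feasibility is equivalent, with high probability, to the existence of a certificate. The finest cells have polynomially small side, but few of them are needed.

### 3.3 Dynamics Learning and Safety Index Design

The routine SCREEN$(\Phi')$ tests a whole subfamily at once. In each round it looks for an index $\phi\in\Phi'$ and a certificate for the optimistic margin $\overline g_\phi$. It then resolves the cells of that certificate and their ancestors. It answers *no* if the search fails, and *yes* if it completes $\Lambda^8$ rounds.

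**Proposition 2 (Screening).** Fix $\Phi'\subset\Phi$. The event that $\Phi'$ contains no feasible index and a call of SCREEN$(\Phi')$ answers yes is negligible.

The proof is in Appendix C.8. Algorithm 1 uses SCREEN in a bisection to select the index. A second routine, CERTIFY, then adds data until (1) holds.

**Theorem 1 (Completeness of Safety Index Design).** Under Assumptions 1 and 2 there are constants $A,\delta_0$ such that the following holds for every finite ordered family $\Phi$ and every $\delta\le\delta_0$. Algorithm 1 makes at most
$$N_{\max}=\Big\lceil A\log\frac{|\Phi|}{\delta}\Big\rceil^{\,15+25n/\min\{\nu,2\}}$$
queries. With probability at least $1-\delta$:

1. If $\Phi$ contains no feasible index, the algorithm reports this.
2. Otherwise it returns the first feasible index and a dataset for which (1) holds. Moreover, $\phi(f(x,u))\le\mathbf U_f(x,u)$ on all of $\mathcal X\times\mathcal U$.

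Two consequences concern the choice of parameters.

**Corollary 1 (Least Gain).** Suppose that the indices $\phi_k/k$, $k\ge1$, with rates $\eta/k$, satisfy Assumption 2. Given $\bar k\ge1$ and $\tau\in(0,1]$, consider the gains $1,1+\tau,1+2\tau,\dots$ that do not exceed $\bar k+\tau$. With probability at least $1-\delta$, $\mathrm{polylog}(\bar k/(\tau\delta))$ queries yield (1) for the least feasible gain in this list, if there is one. There is one whenever $\gamma_0>0$ and $\bar k\ge(\eta+\max|\Delta d|)/\gamma_0$.

Thus an acceleration margin $\gamma_0$, however small, costs only a power of $\log(1/\gamma_0)$. Also, no valid rule of the form "take any $k>k_0$", with $1\le k_0\le\bar k$, improves on the returned gain by more than $\tau$.

**Corollary 2 (Parametric Families).** Let $\{\phi_\theta:\theta\in[0,1]^m\}$ have a common rate and satisfy Assumption 2. Suppose that $|\phi_\theta(a)-\phi_{\theta'}(a)|\le C(1+|a|)\|\theta-\theta'\|_\infty$. With probability at least $1-2\delta$, $\mathrm{poly}(m,\log(1/\delta))$ queries yield (1) for some member of the family whenever any member is feasible.

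The theorem and both corollaries are proved in Appendix C.9.

**Remark.** Suppose the system is known to lie in a set of prior probability $\pi>0$, such as the set of systems that admit a feasible index. Running the algorithm with $\pi\delta$ in place of $\delta$ gives the same guarantees conditionally on that set. The cost is polylogarithmic in $1/\pi$.

The next result shows that adaptive choice of the sampled states is essential.

**Theorem 2 (Necessity of Adaptive States).** Let $\mathcal X,\mathcal U$ be unit cubes and $\bar f=0$. Let $\phi$ be affine and nonconstant, with $\phi\le\eta$ on $\mathcal X$. Suppose a possibly randomized procedure decides whether $\phi$ is feasible with error probability at most $\delta\le\delta_0$.

1. If it makes at most $N$ queries, then $N\ge c\,(\log(1/\delta))^{n_x/(2\nu+n_u)}$.
2. If it queries only states from a prescribed set of size $N$, with any number of adaptively chosen controls at each, then $N\ge c\,\delta^{-n_x/(4\nu+2n)}$.

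The proof is in Appendix C.10. In this example the optimal number of queries is $(\log(1/\delta))^{\Theta(1)}$, while every state grid needs $\delta^{-\Omega(1)}$ points.

## 4 Uncertainty-Aware Safeguard

Online, the safeguard replaces the agent's control $u_t^r$ by a nearest point of
$$\{u\in\mathcal U:\ \mathbf U_f(x_t,u)\le T_\phi(x_t)\}.\tag{2}$$
It makes no further queries.

**Theorem 3 (Forward Invariance).** On the event of Theorem 1, suppose an index is returned. Then $\phi(x_{t+1})\le\max\{\phi(x_t)-\eta,0\}$ for every agent and every $t$ with $x_t\in\mathcal X$. If $\{\phi\le0\}\subset\mathcal X$, this sublevel set is invariant for all time.

*Proof.* The set (2) is compact, and it is nonempty by (1). Each of its elements satisfies $\phi(f(x_t,u))\le\mathbf U_f(x_t,u)\le T_\phi(x_t)$. Invariance follows by induction. ∎

## 5 Conclusion

Under a Matérn prior, polylogarithmically many transitions suffice to find the preferred feasible safety index and to certify a safe control at every state. This replaces a sufficient design rule by a complete one and improves exponentially on grid designs.

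The result concerns the number of transitions, and we report no experiments. Its exponent is large, grows with the dimension, and does not match Theorem 2. We do not claim that the search over certificates is computationally efficient. Sharp exponents and efficient search remain open.

## Appendix A Related Work

The relevant literature falls into three groups.

1. **Safeguards with an available model.** Liu and Tomizuka (2014) and Ames et al. (2014) use analytic dynamics. Zhao et al. (2021) query a simulator online. The size of an offline dataset is not at issue in these settings.

2. **Certificates from samples.** ZHL is the closest work. Berkenkamp et al. (2017) verify a given Lyapunov function on a discretization. Capone et al. (2023) and Lederer et al. (2024) maintain feasibility for a given barrier by collecting data online. Mulagaleti and Del Prete (2025) verify a given barrier and controller using Lipschitz nets of varying density, whose size is polynomial in the inverse margin. Koochakzadeh and Makin (2026) obtain sharp polynomial rates for a different criterion, the risk along deployed trajectories.

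3. **Query complexity of one extremum.** Worst-case rates over Matérn balls are polynomial (Bull, 2011; Iwazaki, 2025). Bachoc et al. (2021) and R. Zhao (2026) give instance-dependent bounds for certified Lipschitz optimization. Much faster rates under a prior are known for smooth fields with a regular maximum (de Freitas et al., 2012) and for Brownian motion (Calvin et al., 2017; Grill et al., 2018). The benefit of adaptivity for one extremum is therefore not our contribution. To our knowledge, Theorem 1 is the first polylogarithmic bound for a finitely smooth prior and alternating quantifiers over indices, states and controls. For the squared exponential kernel, uniform grids already give exponentially small posterior variance (Wendland, 2005, Chapter 11).

Several proof ideas come from elsewhere. Lemma 5 is a continuous analogue of Håstad's (1986) switching lemma. Its proof adapts Razborov's (1995) encoding argument (see also Thapen, 2022), with a Jacobian in place of counting. Applying such a lemma once per alternation follows depth reduction for circuits. The progress argument for CERTIFY follows the classical passage from certificates to decision trees (Blum and Impagliazzo, 1987). The variance estimate in Lemma 1 is due to Wu and Schaback (1993), and its net argument follows Lederer et al. (2019). Theorem 2 uses the standard device of hiding a bump between queries.

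## Appendix B Algorithm

For each $x\in\mathcal X$, fix a nested sequence of state cubes $I_j(x)\ni x$ from the partitions with side $r_j$. A *control cell* of level $j$ is a cube of the corresponding partition of $[0,1]^{n_u}$ that meets $\mathcal U$. Let $\Phi_m$ consist of the first $m$ indices. All choices follow fixed orders, with lexicographic order on states.

**Algorithm 1.**

*Offline stage.* Abort if the number of queries, counted with repetition, would exceed $N_{\max}$.

1. Resolve the root cell.
2. If SCREEN$(\Phi)$ answers no, report that no index is feasible and stop.
3. Using SCREEN$(\Phi_m)$ as the test, search by bisection for the least $m$ such that $\Phi_m$ contains a feasible index. Let $\phi$ be the $m$-th index.
4. Run CERTIFY$(\phi)$. Return $\phi$ and all the data.

*Online stage.* Project each nominal control onto (2).

**SCREEN$(\Phi')$.** Repeat the following $\Lambda^8$ times, and then answer yes.

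1. If no $\overline g_\phi$ with $\phi\in\Phi'$ has a certificate, answer no and stop.
2. Otherwise choose such an index and a certificate $H$. Resolve all ancestors of the cells of $H$.

**CERTIFY$(\phi)$.** While some $x\in\mathcal X$ has $\max_{u\in\mathcal U}\underline g_\phi(x,u)\le0$, choose such an $x$ and *probe* it by visiting the root control cell. A visit to a level-$j$ control cell $R$ has two steps.

1. Resolve $I_j(x)\times R$.
2. If $j<J$ and $\big|\max_{u\in R\cap\mathcal U}\underline g_\phi(x,u)\big|\le\omega_j/2$, visit every child of $R$.

## Appendix C Theoretical Details

### C.1 Conventions and Standard Facts

For $\delta\le\delta_0$, the definitions give
$$\omega_{j+1}\le\Lambda^{-5}\omega_j,\qquad J+1\le\Lambda,\qquad 2\omega_{J+1}\le\varepsilon^2,\qquad e_J\ge\varepsilon^{5/2}.$$
There are at most $\varepsilon^{-C}$ cells, and $|\Phi|\le1/\varepsilon$. A union of $\varepsilon^{-C}$ negligible events is negligible. We fix $A$ so large that each of the finitely many negligible bounds used below is at most $\varepsilon/4$. Inequalities such as $C\Lambda^{-1/2}\le1/4$ then hold after decreasing $\delta_0$.

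Put $\alpha=\min\{\nu,1\}/3$. We use three standard facts.

**(F1)** Suppose a centered Gaussian field $F$ on $[0,1]^n$ satisfies $\mathbb E|F(z)-F(z')|^2\le C|z-z'|^{4\alpha}$. Then it has a continuous version whose $\alpha$-Hölder seminorm exceeds $C'(1+t)$ with probability at most $e^{-t^2/2}$. This follows from Dudley's bound and the Borell–TIS inequality (Adler and Taylor, 2007, Sections 1.3 and 2.1). The hypothesis holds for $G$, because $|\xi|^{4\alpha}$ is integrable against its spectral density and $4\alpha\le2$. It also holds for any field whose covariance is dominated by $\kappa$.

**(F2)** The reproducing kernel Hilbert space $\mathcal H$ of $\kappa$ is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$, with an equivalent norm (Wendland, 2005, Chapter 10). By Sobolev interpolation, if $r\le1$ and $\|\partial^mF\|_{L^2}\le br^{-|m|}$ for all $|m|\le\lceil\nu+n/2\rceil$, then $\|F\|_{\mathcal H}\le Cbr^{-\nu-n/2}$.

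**(F3)** For $F\in\mathcal H^{n_x}$ and a measurable set $E$,
$$\mathbb P(G\in E+F)\ge\mathbb P(G\in E)^2\exp(-\|F\|^2).$$
This is Cauchy–Schwarz applied to the Cameron–Martin density, whose second moment is $\exp(\|F\|^2)$. Since $\mathcal H$ contains all smooth compactly supported functions, the law of $G$ has full support in the continuous functions on any cube (Bogachev, 1998, Sections 2.4 and 3.6).

### C.2 Proof of Lemma 1

Each query is determined by the previous data. Given the first $t$ queries, each coordinate of $f-\mu_f$ is therefore a centered Gaussian field with the posterior covariance, which is dominated by $\kappa$.

Take a net of spacing $\varepsilon^{4/\alpha}$. At a net point, a coordinate exceeds $\beta$ times its standard deviation in absolute value with probability at most $2e^{-\Lambda/2}$. By (F1), outside a negligible event, moving to the nearest net point changes the residual by at most $C\sqrt\Lambda\,\varepsilon^4$. The triangle inequality in $L^2$ gives the same bound for the change in $\beta\sigma_f$. A union bound over the net and over $t\le N_{\max}$ gives $\|f-\mu_f\|_1\le\beta\sigma_f+\zeta$ everywhere. The first claim follows from Lipschitz continuity of $\phi$.

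For the second claim, let $z$ lie in a resolved level-$j$ cell. Put $h=r_{j+4}$ and $q=\lfloor\nu\rfloor+1$. Choose a grid subcube of side $qh$ containing $z$, with grid points $z_i$. The tensor Lagrange weights $\lambda_i$ at $z$ satisfy $\sum_i|\lambda_i|\le C$ and reproduce polynomials of degree at most $q$. Taylor's theorem gives
$$\Big|1-\sum_i\lambda_ie^{\mathrm i\xi\cdot(z_i-z)}\Big|\le C\min\{1,|h\xi|^q\}.$$
The posterior variance is at most the mean squared error of this linear predictor, so
$$\sigma_f(z)^2\le C\int\min\{1,|h\xi|^{2q}\}\,|\xi|^{-2\nu-n}\,d\xi\le Ch^{2\nu}.$$
Hence $\beta\sigma_f(z)\le C\Lambda^{-17/2}\omega_{j+1}=C\Lambda^{-1/2}e_j$. Also $\zeta\le\varepsilon^{1/2}e_j$, and the claim follows. ∎

### C.3 Independent Local Coordinates

Fix a smooth function $\psi:\mathbb R^n\to[0,1]$ that equals 1 on $[0,1]^n$ and is supported in $[-1/3,4/3]^n$. For a cell $Q$, let $\psi_Q$ be the translated and rescaled copy that equals 1 on $Q$.

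Within one level, $\psi_Q$ vanishes on every cell that does not touch $Q$. Cells whose grid coordinates have the same parities have disjoint supports. In particular, at most $2^n$ bumps per level are nonzero at any point.

**Lemma 2.** There is a constant $c_0>0$ with the following property. Let $\mathcal I$ be a set of cells of levels $1,\dots,J$. Let $s_j\ge0$ satisfy $\sum_js_jr_j^{-\nu}\le c_0$, and write $s_Q=s_j$ for cells of level $j$. Then $f$ has the law of $f(\cdot\,;Y)$, where
$$f(z;y)=F(z)-\sum_{Q\in\mathcal I}s_Q\psi_Q(z)\,y_Q\,v_Q .$$
The function $F$ and the unit vectors $v_Q$ are determined by a random *background*. The vector $Y$ is standard Gaussian and independent of the background. The corresponding margins always satisfy
$$|g_\phi(z;y')-g_\phi(z;y)|\le C\sum_Qs_Q\psi_Q(z)|y'_Q-y_Q|.\tag{3}$$
Outside a negligible set of backgrounds, each $\phi\in\Phi$ and $z\in\mathcal X\times\mathcal U$ satisfy one of two alternatives on $[-2\beta,2\beta]^{\mathcal I}$.

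- *Far:* $|g_\phi(z;y)|>\varrho$ for all $y$. In particular, the sign does not depend on $y$.
- *Monotone:* for all $y,y'$,
$$g_\phi(z;y')-g_\phi(z;y)\le\sum_Qs_Q\psi_Q(z)\big[C(y'_Q-y_Q)_+-c_\phi(y_Q-y'_Q)_+\big].\tag{4}$$

*Proof.* By (F2) and bounded overlap, a sum $\sum b_Q\psi_Q$ over level $j$ has $\mathcal H$-norm at most $Cr_j^{-\nu}\|b\|_2$. For small $c_0$, the map $b\mapsto\sum_Qs_Qb_Q\psi_Q$ is therefore a contraction from $\ell^2$ to $\mathcal H$. Applying its adjoint to finite combinations of kernel sections shows that
$$\kappa(z,z')-\sum_Qs_Q^2\psi_Q(z)\psi_Q(z')$$
is positive semidefinite. Consequently $f$ has the law of $F_0+\sum_Qs_Q\psi_QZ_Q$. Here the coordinates of $F_0-\bar f$ are independent Gaussian fields with the displayed covariance, and the $Z_Q$ are standard Gaussian vectors in $\mathbb R^{n_x}$, independent of each other and of $F_0$.

Fix a dense sequence $(a_l)$ in $\mathcal B$, and let $z_Q$ be the center of $Q$. Put $v_Q=v(a_l)$ for the first $l$ with $|a_l-F_0(z_Q)|<\varrho/2$. If there is no such $l$, use a fixed unit vector. Write $Z_Q=-Y_Qv_Q+Z_Q^\perp$ with $Z_Q^\perp\perp v_Q$. The background is $(F_0,Z^\perp)$, and $F=F_0+\sum_Qs_Q\psi_QZ_Q^\perp$. Given $F_0$, the vector $Y$ is standard Gaussian and independent of $Z^\perp$. This proves the representation, and (3) follows from Lipschitz continuity.

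Outside a negligible event, $F_0$ has Hölder seminorm at most $C\sqrt\Lambda$ and all $|Z_Q^\perp|\le\beta$. If $\psi_Q(z)\ne0$ and $y\in[-2\beta,2\beta]^{\mathcal I}$, then
$$|f(z;y)-F_0(z_Q)|\le C\sqrt\Lambda\,(r_1^\alpha+r_1^\nu)\le\varrho/4,$$
because $r_1^\nu\le r_1^\alpha\le\Lambda^{-5/6}$.

Suppose $z$ is not far. Then $f(z;y)\in\mathcal B$ for some $y$. For every $Q$ with $\psi_Q(z)\ne0$, a point $a_l$ was therefore selected, and all values $f(z;y)$ lie within $\varrho$ of it. By Assumption 2, $g_\phi(z;\cdot)$ increases in $y_Q$ at rate at least $c_\phi s_Q\psi_Q(z)$. Changing one coordinate at a time and using (3) proves (4). ∎

Whenever we use Lemma 2, we fix a background outside its exceptional set and estimate probabilities over $Y$. We write $\Gamma=[-\beta,\beta]^{\mathcal I}$. The event $Y\notin\Gamma$ is negligible. Different estimates may use different representations, since each concerns only the law of $f$.

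### C.4 Small Margins Are Rare

**Lemma 3.** For any family $\Phi'$ satisfying Assumption 2, finite or not,
$$\mathbb P\Big(0<\sup_{\phi\in\Phi'}V(\phi)\le\varepsilon^2\Big)\le\varepsilon/2 .$$

*Proof.* Lemma 2 does not use finiteness of the family. Apply it to the $K^n$ cells of level 1, with $s_1=c_0r_1^\nu$. Write $V^*(y)$ for the supremum.

Suppose $y$ and $y+t\mathbf 1$ lie in $\Gamma$, with $t\ge0$ and $V^*(y)>0$. Choose an index that is feasible at $y$. At each state, choose a control with positive margin. At $y+t\mathbf 1$ this margin exceeds $\varrho$ in the far case. In the monotone case it has increased by at least $c_\phi s_1t$. Hence $V^*(y+t\mathbf 1)\ge\min\{\varrho,c_\phi s_1t\}$.

The set $\{y\in\Gamma:0<V^*(y)\le\varepsilon^2\}$ therefore meets each line parallel to $\mathbf 1$ in a set of length at most $K^{n/2}\varepsilon^2/(c_\phi s_1)\le\varepsilon/4$. This also bounds its Gaussian measure. Adding the negligible exceptions proves the lemma. ∎

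### C.5 Few Undecided Controls at Each State

For a fixed index and a control cell $R$, put
$$\ell_R(x)=\max_{u\in R\cap\mathcal U}g_\phi(x,u).$$
Call a level-$j$ control cell *active at $x$* if its ancestors $R_0,\dots,R_j$ satisfy $|\ell_{R_i}(x)|\le\omega_i$ for all $i$. Let $M=2^{n_u}\Lambda$.

**Lemma 4.** Outside a negligible event, the following holds for all $\phi\in\Phi$, $x\in\mathcal X$ and $j\le J$. At most $M$ control cells of level $j$ are active. If $j<J$, each of them has at most $M$ children $R'$ with $\ell_{R'}(x)\ge-\omega_j$.

*Proof.* Fix $\phi$ and $x$ in Steps 1 and 2. Both steps apply Lemma 2 to cells $I_{j+1}(x)\times R'$ with $R'$ in one of the $2^{n_u}$ parity classes. The supports are disjoint, so $\ell_{R'}(x)$ depends only on the coordinate belonging to $R'$. Denote this function of one real variable by $\ell_{R'}[t]$. If $|\ell_{R'}[t]|\le\varrho$, a maximizing control gives a monotone point. Hence
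$$\ell_{R'}[t']\ge\ell_{R'}[t]+c_\phi s_{j+1}(t'-t)\qquad(-2\beta\le t\le t'\le2\beta).\tag{5}$$

**Step 1.** Fix $R$ of level $j<J$. We show that it is negligible that $\ell_R(x)\le4\omega_j$ while more than $M$ children satisfy $\ell_{R'}(x)\ge-4\omega_j$.

On this event, some parity class contains more than $\Lambda$ such children. Fix a class and take $s_{j+1}=c_0r_{j+1}^\nu=c_0\Lambda\omega_j$. Put
$$\Delta=\frac{8\omega_j}{c_\phi s_{j+1}}\le\frac C\Lambda,\qquad E_{R'}=\{t\in[-\beta,\beta]:|\ell_{R'}[t]|\le4\omega_j\}.$$
If $E_{R'}$ is nonempty, let $t_0$ be its minimum. By (5), $E_{R'}\subset[t_0,t_0+\Delta]$, and $\ell_{R'}>4\omega_j$ on $(t_0+\Delta,t_0+2\Delta]$. Since $\beta\Delta$ is small, the second interval has at least half the Gaussian measure of the first. Therefore
$$\mathbb E\Big[\mathbf 1\{\ell_{R'}\le4\omega_j\}\,(3/2)^{\mathbf 1\{Y_{R'}\in E_{R'}\}}\Big]=1-\mathbb P(\ell_{R'}>4\omega_j)+\tfrac12\mathbb P(Y_{R'}\in E_{R'})\le1 .$$
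Multiply over the children in the class, which are independent, and apply Markov's inequality. The probability that all of them satisfy $\ell_{R'}\le4\omega_j$ and more than $\Lambda$ satisfy $Y_{R'}\in E_{R'}$ is at most $(2/3)^\Lambda$.

**Step 2.** Let $\mathcal O_j$ be the set of level-$j$ control cells whose ancestors satisfy $|\ell_{R_i}(x)|\le\omega_i+2\omega_j$ for all $i\le j$. Let $\mathcal E_j$ be the event that $|\mathcal O_j|\le M$ and each member has at most $M$ children with $\ell_{R'}(x)\ge-4\omega_j$. We show that $\mathcal E_j\cap\{|\mathcal O_{j+1}|>M\}$ is negligible.

Fix a parity class and take $s_{j+1}=\omega_j/\Lambda$. By (3), any two points of $\Gamma$ give margins that differ by at most $\omega_j$. If no point of $\Gamma$ satisfies $\mathcal E_j$, there is nothing to prove. Otherwise fix one such point $y^\circ$.

Let $y\in\Gamma$ and $R'\in\mathcal O_{j+1}(y)$. At $y^\circ$, the ancestors of $R'$ of levels $i\le j$ satisfy
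$$|\ell_{R_i}|\le\omega_i+2\omega_{j+1}+\omega_j\le\omega_i+2\omega_j,$$
and $\ell_{R'}\ge-3\omega_{j+1}-\omega_j\ge-4\omega_j$. Thus $R'$ belongs to a list of at most $M^2$ cells determined by $y^\circ$.

For a listed cell in the class, membership in $\mathcal O_{j+1}$ requires $|\ell_{R'}|\le3\omega_{j+1}$. By (5), this confines its coordinate to an interval of length at most $6\omega_{j+1}/(c_\phi s_{j+1})\le C\Lambda^{-4}$. The probability that $Y\in\Gamma$ and this happens for at least $\Lambda$ listed cells is at most $(CM^2\Lambda^{-4})^\Lambda\le e^{-\Lambda}$. Summing over the classes proves the claim.

**Step 3.** We have $|\mathcal O_0|\le1$, and members of $\mathcal O_j$ satisfy $\ell_R\le3\omega_j$. By Steps 1 and 2 and induction, outside a negligible event $\mathcal E_j$ holds for all $j<J$, and $|\mathcal O_J|\le M$.

Take a union bound over $\Phi$ and an $\varepsilon^{3/\alpha}$-net of $\mathcal X$. By (F1), outside a further negligible event, each $x$ has a net point $x'$ with
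$$\sup_u|g_\phi(x,u)-g_\phi(x',u)|\le C\sqrt\Lambda\,\varepsilon^3\le\omega_J .$$
A level-$j$ cell that is active at $x$ then lies in $\mathcal O_j$ at $x'$. A child with $\ell_{R'}(x)\ge-\omega_j$ has $\ell_{R'}(x')\ge-4\omega_j$. Both bounds follow. ∎

### C.6 A Gaussian Switching Lemma

Fix a finite set $\mathcal I$, any set $E\subset\Gamma=[-\beta,\beta]^{\mathcal I}$, an integer $w\ge1$, and numbers $0<\chi\le p/2$. An *exit at $y\in E$* is a pair $P\subset S\subset\mathcal I$ with $|S|\le w$ such that no $y'\in E$ satisfies
$$y'_Q\le y_Q-p/2\quad(Q\in P),\qquad y'_Q\le y_Q+\chi\quad(Q\in S).\tag{6}$$
In words, lowering the coordinates in $P$ while hardly raising those in $S$ leaves $E$, whatever the other coordinates do.

**Lemma 5.** Suppose $8w\beta p\le1$. There is a Borel set of standard Gaussian measure at most $(2/3)^\Lambda$ such that every $y\in E$ outside it has the following property. Some set $H\subset\mathcal I$ with $|H|\le\Lambda w$ meets $P$ for every exit $(P,S)$ at $y$.

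*Proof.* Assume $E\neq\emptyset$. A *clause* is a pair $(S,b)$ with $1\le|S|\le w$ and $b\in(\chi\mathbb Z\cap[-2\beta,2\beta])^S$. Its *true coordinates* at $y$ are those $Q\in S$ with $y_Q>b_Q$. Its *slack* is $\max_{Q\in S}(y_Q-b_Q)$. Let $\mathcal C$ be the finite family of clauses that have positive slack at every point of $E$, and fix an order on $\mathcal C$.

An exit $(P,S)$ at $y$ gives a clause in $\mathcal C$. Choose multiples of $\chi$ with $b_Q\in[y_Q-p,y_Q-p/2]$ on $P$ and $b_Q\in[y_Q,y_Q+\chi]$ on $S\setminus P$. At $y$, the true coordinates of this clause are exactly $P$, and its slack is at most $p$.

**Greedy selection.** Let $y\in\Gamma$ give positive slack to all clauses of $\mathcal C$. Start with $H_0=\emptyset$. At step $i$, call a clause of $\mathcal C$ *live* if it has no true coordinate in $H_{i-1}$. Stop if no live clause has slack at most $p$. Otherwise take the first live clause $(S_i,b^i)$ of least slack $t_i$, and put
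$$D_i=S_i\setminus H_{i-1},\qquad H_i=H_{i-1}\cup D_i .$$
Let $Q_i$ be the first coordinate attaining the slack. It is a true coordinate, so $Q_i\in D_i$.

If the selection stops before completing $\Lambda$ steps, its last set $H_i$ has the required property. Let $\mathcal Z$ be the Borel set of points where it completes $\Lambda$ steps. Live clauses only disappear, so on $\mathcal Z$ we have $0<t_1\le\dots\le t_\Lambda\le p$. Define
$$\Psi(y)=y-\sum_{i=1}^\Lambda(p-t_i)\mathbf 1_{D_i}.$$

**The map $\Psi$ is injective on $\mathcal Z$.** We recover $y$ from $y'=\Psi(y)$. Suppose that $H_{i-1}$ and the restriction of $y$ to it have been recovered. They determine which clauses are live at step $i$. For each live clause compute
$$\max_{Q\in S\setminus H_{i-1}}(y'_Q-b_Q).\tag{7}$$
With $y$ in place of $y'$, this expression equals the slack, because all true coordinates lie outside $H_{i-1}$. Every coordinate outside $H_{i-1}$ was lowered by at most $p-t_i$.

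It follows that (7) is at least $2t_i-p$ for every live clause. Equality holds for $(S_i,b^i)$. The inequality is strict for all earlier live clauses, since their slack exceeds $t_i$. So the first minimizer of (7) identifies $(S_i,b^i)$, and the minimum identifies $t_i$. This recovers $D_i$ and the values of $y$ on it. Finally, $y=y'$ outside $H_\Lambda$.

**The map $\Psi$ expands measure.** Partition $\mathcal Z$ into finitely many Borel pieces according to the selected clauses and coordinates $Q_i$. On one piece, $t_i=y_{Q_i}-b^i_{Q_i}$, so $\Psi$ is affine. Its linear part on the block $D_i$ sends $y$ to $y+y_{Q_i}\mathbf 1_{D_i}$, which has determinant 2. The blocks are disjoint, so the Jacobian is $2^\Lambda$.

At most $\Lambda w$ coordinates move, each by at most $p$ from a value in $[-\beta,\beta]$. The Gaussian density at $\Psi(y)$ is therefore at least $e^{-2\Lambda w\beta p}\ge e^{-\Lambda/4}$ times the density at $y$. By injectivity and change of variables,
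$$1\ge\mathbb P(\Psi(\mathcal Z))\ge2^\Lambda e^{-\Lambda/4}\,\mathbb P(\mathcal Z).$$
Since $e^{1/4}/2<2/3$, the lemma follows. ∎

By symmetry, the lemma also holds for *upward exits*, in which (6) is replaced by $y'_Q\ge y_Q+p/2$ on $P$ and $y'_Q\ge y_Q-\chi$ on $S$.

### C.7 Proof of Proposition 1

Fix $\phi$. At a state $x$, label a level-$j$ control cell $R$

- *positive* if $\ell_R(x)\ge\omega_{j+1}$;
- *negative* if $\ell_R(x)<-\omega_j/4$;
- *open* otherwise.

The *tree of $x$* contains the root control cell and, recursively, all children of its open cells of level below $J$. Its open cells are active. Let $P(x)$ be the set of cells $I_j(x)\times R$ with $R$ a positive cell of this tree.

We prove the following statement, which is also used in Appendix C.9.

**Claim.** Outside a negligible event, if $V(\phi)>\varepsilon^2$, then some set $H_\phi$ of at most $\Lambda^5$ cells meets $P(x)$ for every $x\in\mathcal X$.

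Such a set is a certificate. A union bound over $\Phi$ then gives the proposition.

Apply Lemma 2 to all cells of levels $1,\dots,J$, with $s_j=\omega_{j-1}/\Lambda=r_j^\nu/\Lambda^2$. Set
$$E=\{y\in\Gamma:V(\phi;y)>\varepsilon^2\},\qquad w=3^n\Lambda M^2,\qquad p=4\Lambda^{-4}/c_\phi,\qquad \chi=\omega_{J+1}/4 .$$
Then $8w\beta p\le C\Lambda^{-1/2}\le1$. The terms in (4) obey three estimates.

- (a) Arbitrary changes within $\Gamma$ at levels above $j$ contribute at most $C\beta\sum_{i>j}s_i\le\omega_j/4$.
- (b) Increases of at most $\chi$ contribute at most $C\chi\sum_is_i\le\chi$ in total.
- (c) Lowering the coordinate of a level-$j$ cell containing $z$ by at least $p/2$ contributes at most $-c_\phi s_jp/2\le-2\omega_j$.

Assume that $Y\in E$ and that the conclusion of Lemma 4 holds. The root is not negative at any state. States at which it is positive are handled by adding the root cell to $H_\phi$.

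Consider a state $x$ at which the root is open. Let $S(x)$ consist, for each $1\le j\le J$, of the level-$j$ cells that touch some $I_j(x)\times R$ with $R$ in the tree and $\ell_R(x)\ge-\omega_{j-1}$. Then $P(x)\subset S(x)$, and Lemma 4 gives $|S(x)|\le3^nJM^2\le w$.

We show that $(P(x),S(x))$ is an exit at $Y$. Let $y'\in\Gamma$ satisfy (6) with $y=Y$. Take $u\in\mathcal U$ and put $z=(x,u)$. If $z$ is far, then $g_\phi(z;Y)<\omega_1$ forces its margin to be negative throughout $\Gamma$.

Suppose $z$ is monotone. Follow a nested chain of control cells containing $u$ to its last member $R_j$ in the tree. Then $j\ge1$ and $R_0,\dots,R_{j-1}$ are open. Hence every bump of level below $j$ that is nonzero at $z$ belongs to $S(x)$.

If $\ell_{R_j}(x)<-\omega_{j-1}$, estimates (a) and (b) give
$$g_\phi(z;y')\le-\omega_{j-1}+\omega_{j-1}/4+\chi\le\chi .$$
Otherwise the bumps of level $j$ that are nonzero at $z$ also belong to $S(x)$, and there are three cases.

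- If $R_j$ is negative, then $g_\phi(z;y')\le-\omega_j/4+\omega_j/4+\chi=\chi$.
- If $R_j$ is open, then $j=J$ and there are no finer levels. So $g_\phi(z;y')\le\omega_{J+1}+\chi$.
- If $R_j$ is positive, then $I_j(x)\times R_j\in P(x)$. Since the parent is open, $g_\phi(z;Y)<\omega_j$. Using (c), we get $g_\phi(z;y')\le\omega_j+\omega_j/4+\chi-2\omega_j\le\chi$.

In every case $g_\phi(z;y')\le2\omega_{J+1}\le\varepsilon^2$. Since $u$ was arbitrary, $y'\notin E$, and the pair is an exit.

By Lemma 5, outside a negligible event one set of at most $\Lambda w\le C\Lambda^4$ cells meets all these sets $P(x)$. Adding the root cell proves the claim. ∎

### C.8 Proof of Proposition 2

Apply Lemma 2 to all cells of levels $1,\dots,J$, now with $s_j=\omega_j/\Lambda$. Set
$$E=\{y\in\Gamma:V(\phi;y)\le0\text{ for all }\phi\in\Phi'\},\qquad w=3^n\Lambda^6,\qquad p=2\Lambda^{-7}/c_\phi,\qquad \chi=\omega_{J+1}/4 .$$
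Again $8w\beta p\le1$. Assume that $Y\in E$ and that the conclusion of Lemma 1 holds.

Consider a round in which SCREEN selects $(\phi,H)$. Let $P$ be the set of ancestors of cells of $H$ that are unresolved at the start of the round. It excludes the root. Let $S$ consist of all cells of level at least 1 that touch an ancestor, of the same level, of a cell of $H$. Then $P\subset S$ and $|S|\le3^nJ\Lambda^5\le w$.

We show that $(P,S)$ is an upward exit at $Y$. Let $y'\in\Gamma$ satisfy $y'\ge Y+p/2$ on $P$ and $y'\ge Y-\chi$ on $S$. Given $x\in\mathcal X$, the certificate supplies $z=(x,u)$ in a level-$j$ cell $Q\in H$ with $\overline g_\phi(z)\ge\omega_{j+1}$. Let $i\le j$ be the largest level at which the ancestor of $Q$ was resolved before the round. Lemma 1 gives
$$g_\phi(z;Y)\ge\omega_{j+1}-e_i .$$
If $z$ is far, its margin is therefore positive throughout $\Gamma$.

If $z$ is monotone, use (4) with the two configurations exchanged. Levels above $j$ cost at most $C\beta\sum_{l>j}s_l\le\omega_{j+1}/4$. All bumps of level at most $j$ that are nonzero at $z$ lie in $S$, so their decreases cost at most $\chi\le\omega_{j+1}/4$. It remains to account for $e_i$.

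- If $i=j$, then $e_i\le\omega_{j+1}/4$.
- If $i<j$, the ancestor of level $i+1$ lies in $P$. Raising it gains at least $c_\phi s_{i+1}p/2=e_i$.

In both cases $g_\phi(z;y')\ge\omega_{j+1}/4>0$. Thus $\phi$ is feasible at $y'$, and $y'\notin E$.

The sets $P$ from different rounds are disjoint, because each round resolves its own set. By Lemma 5, outside a negligible event a set of size at most $\Lambda w$ meets all of them. The lemma covers every exit at $Y$, so their adaptive selection requires no further union bound. The number of completed rounds is at most $3^n\Lambda^7<\Lambda^8$, and SCREEN does not answer yes. ∎

### C.9 Proofs of Theorem 1 and Its Corollaries

*Proof of Theorem 1.* Exclude the negligible events of Lemmas 1 and 4, of the Claim for every $\phi\in\Phi$, and of Proposition 2 for every $\Phi_m$. Their union has probability at most $\varepsilon/4$. Also exclude the events $0<V(\phi)\le\varepsilon^2$ for $\phi\in\Phi$. By Lemma 3, these have total probability at most $|\Phi|\varepsilon/2=\delta/2$. We work on the remaining event, which has probability at least $1-\delta$.

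**Selection of the index.** If $\Phi_m$ contains a feasible $\phi$, then $H_\phi$ is a certificate for $g_\phi$. It is then a certificate for $\overline g_\phi$ at every stage, so SCREEN answers yes. Otherwise SCREEN answers no, by Proposition 2. The bisection therefore finds the first feasible index, or the algorithm correctly reports that none exists.

There are at most $1+\lceil\log_2|\Phi|\rceil\le\Lambda$ calls. Each has at most $\Lambda^8$ rounds, and each round resolves at most $(J+1)\Lambda^5\le\Lambda^6$ cells. This stage resolves at most $\Lambda^{15}$ cells.

**Certification.** During a probe of $x$, the maximum computed at a level-$j$ cell $R$ lies in $[\ell_R(x)-e_j,\ell_R(x)]$. So the probe expands every open cell of level below $J$ that it visits, and it expands only active cells. It follows that the probe resolves all of $P(x)$. By Lemma 4, it visits at most $1+JMK^{n_u}$ cells.

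Choose a cell in $H_\phi\cap P(x)$, of level $j$. Had it been resolved before the probe, we would have had
$$\max_u\underline g_\phi(x,u)\ge\omega_{j+1}-e_j>0,$$
contrary to the choice of $x$. Each probe therefore resolves a new cell of $H_\phi$, and there are at most $\Lambda^5$ probes.

**Number of queries.** The total is at most
$$\big(1+\Lambda^{15}+C\Lambda^7K^{n_u}\big)(K^4+1)^n\le C\Lambda^{15}K^{5n-1}<N_{\max}.$$
So the algorithm does not abort. When CERTIFY stops, every state has a control with $\underline g_\phi>0$, that is, with $\mathbf U_f<T_\phi$. Lemma 1 gives $\phi\circ f\le\mathbf U_f$ everywhere. This proves (1). ∎

*Proof of Corollary 1.* Dividing $\phi_k$, its Lipschitz constant and $\eta$ by $k$ changes neither feasibility nor (1). Apply Theorem 1 to the listed gains in increasing order. The largest gain exceeds $\bar k$. Under the final hypothesis it satisfies $k\gamma_0>\eta+\max|\Delta d|$. At every state, a control with $\Delta\dot d\ge\gamma_0$ then gives
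$$\phi_k(f(x,u))-\phi_k(x)=-\Delta d-k\Delta\dot d<-\eta,$$
so this gain is feasible. ∎

*Proof of Corollary 2.* Apply Lemma 3 to the whole family with $\varepsilon=\delta$. Except with probability $\delta/2$, a positive value of $\sup_\theta V(\phi_\theta)$ exceeds $\delta^2$.

Take a $\delta^3$-net of parameters with at most $(2/\delta^3)^m$ points. Rounding $\theta$ to the net changes $V$ by at most $C(1+\|f\|_\infty)\delta^3$. By (F1) and the Gaussian tail at one point, this is at most $\delta^2$ except with probability $\delta/2$. Hence, outside these events, the net contains a feasible index whenever the family does. Apply Theorem 1 to the net. ∎

### C.10 Necessity of Adaptive States: Proof of Theorem 2

Here $T_\phi=0$ on $\mathcal X$. Extend $g=-\phi(G)$ to a stationary field on $\mathbb R^n$, and put $\ell(x)=\max_{u\in\mathcal U}g(x,u)$. We may assume $N\ge1$.

For a cube $I\subset\mathcal X$ of side $h$, let $I^\circ$ be the concentric cube of side $h/3$. Choose a smooth bump $\psi_I$ that equals 1 on $I^\circ\times\mathcal U$ and vanishes unless $x$ lies in the interior of $I$. Take it to have scale $h$ in $x$ and scale 1 in $u$. By (F2),
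$$\|\psi_I\|_{\mathcal H}\le Ch^{-\nu-n_u/2}.$$

Let $\mathcal A$ be the event that the procedure answers "feasible", queries no state in the interior of $I$, and $\min_{I^\circ}\ell\le t$. Since $\phi$ is affine, shifting $G$ by a fixed vector times $t\psi_I$ replaces $g$ by $g-t\psi_I$. On $\mathcal A$, this shift leaves all observations unchanged and makes the answer wrong. By (F3), applied jointly with the procedure's random seed,
$$\delta\ge\mathbb P(\mathcal A)^2\exp\big(-Ct^2h^{-2\nu-n_u}\big).\tag{8}$$

**Part 1.** By full support, the event that $1/2<g<3/2$ on $\mathcal X\times\mathcal U$ has probability $\pi_0>0$. For $\delta\le\pi_0/2$, this event occurs together with the answer "feasible" with probability at least $\pi_0/2$.

Partition $\mathcal X$ into at least $2N$ equal cubes of side $h\ge cN^{-1/n_x}$. Every run avoids the interiors of at least half of them. Some cube therefore has $\mathbb P(\mathcal A)\ge\pi_0/4$ with $t=2$. Now (8) gives $\delta\ge c\exp(-CN^{(2\nu+n_u)/n_x})$, which proves Part 1.

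**Part 2.** Partition $\mathcal X$ into more than $N$ equal cubes of side $h\ge cN^{-1/n_x}$. One of them, $I$, has no prescribed state in its interior. Put $t=h^{\nu+n_u/2}$ and $D=[-1,2]^{n_x}$. For $s\in(0,1]$, let
$$\mathcal A_s=\Big\{0<\min_D\ell=\min_{\mathcal X}\ell\le s\Big\}.$$
The event $\mathcal A_1$ has positive probability. Indeed, it contains a uniform neighborhood of the function $1/2+|x-x_c|$, where $x_c$ is the center of $\mathcal X$.

Cover $(0,1]$ by at most $2/t$ intervals $(it,(i+1)t]$. For one of them, $\mathcal A_1$ occurs with its minimum in that interval with probability at least $ct$. Subtracting the constant $it\le1$ on $D\times\mathcal U$ is a shift of bounded Cameron–Martin norm, and it maps this event into $\mathcal A_t$. By (F3), $\mathbb P(\mathcal A_t)\ge ct^2$.

Next split $\mathcal X$ into cubes of side $h/3$. One of them, $I'$, satisfies
$$\mathbb P\Big(\min_D\ell>0,\ \min_{I'}\ell\le t\Big)\ge ct^2h^{n_x}=:\pi_1 .$$
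The translation taking $I'$ to $I^\circ$ takes $D$ to a set containing $\mathcal X$. By stationarity,
$$\mathbb P\Big(V(\phi)>0,\ \min_{I^\circ}\ell\le t\Big)\ge\pi_1 .$$
Either $\delta\ge\pi_1/2$, or $\mathbb P(\mathcal A)\ge\pi_1/2$ and (8) applies with a bounded exponent. In both cases
$$\delta\ge c\pi_1^2\ge ch^{4\nu+2n}\ge cN^{-(4\nu+2n)/n_x}.$$
This proves Part 2. ∎
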